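\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{emp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A short proof of the threshold theorems\\ for an observable infinite-server queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su and Li modelled a crowded park as an observable infinite-server queue in which each entrant earns a fixed reward and bears a cost that is polynomial in the number of customers present. They showed that social welfare and revenue are unimodal in the joining threshold, that the optimal thresholds $n_s$ and $n_m$ move in opposite directions as the load grows, and that $n_m\le n_s\le n_e$, where $n_e$ is the individual threshold. We derive all of these results from one summation by parts and Chebyshev's sum inequality, with no coefficient estimates or couplings. The proof covers every convex cost $c$ with $c(0)=0<c(1)$. It also gives an explicit integer, independent of the load, that lies between $n_m$ and $n_s$, and it identifies the exceptional rewards at which two adjacent thresholds tie for the optimum.
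\end{abstract}

\noindent\textbf{Keywords:} Infinite-server queue, Threshold strategy, Naor's inequality, Erlang loss system

\section{Introduction}

An infinite-server queue describes a facility, such as a park or a resort, where nobody waits but visitors may still dislike a crowd. If the current occupancy is announced, a visitor enters only when it is below some threshold. The visitors themselves, a social planner and an owner who charges for admission generally prefer different thresholds, denoted by $n_e$, $n_s$ and $n_m$.

The comparison of such thresholds goes back to Naor \cite{Naor}, who proved $n_m\le n_s\le n_e$ for the $M/M/1$ queue with linear waiting costs. Knudsen \cite{Knudsen} treated several servers and more general net benefits. Hassin and Snitkovsky \cite{HS} gave general sufficient conditions for Naor's ordering, together with examples in which it fails. The books \cite{HH,Hassin} survey the field. Su and Li \cite{SL} introduced the infinite-server model studied here. Their main result, Theorems 2--4 of \cite{SL}, contains more than the ordering: it gives formulas for $n_s$ and $n_m$, the unimodality of both objectives, and the monotonicity of both thresholds in the load.

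The only proof of the full result that we know is the original one, and it is long. It reduces the problem to the monotonicity, in the threshold and in the load, of two quotients that measure marginal cost per unit of marginal throughput. The social quotient is then handled by comparing coefficients in products of two and three truncated exponential series. The revenue quotient requires a coupling of three loss systems and a further coefficient estimate with several cases.

We keep the reduction of Su and Li and replace everything after it. The argument has three steps.
\begin{itemize}
\item[1.] Summation by parts writes the social quotient as a weighted average of a fixed increasing sequence. Both of its monotonicity properties can be read from the weights.
\item[2.] The same identity, applied to $k(k-1)$, shows that the mean occupancy $\ell_n$ under threshold $n$ is strictly concave in $n$.
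\item[3.] The elasticity of $\ell_{n+1}/\ell_n$ with respect to the load equals $2\ell_n-\ell_{n-1}-\ell_{n+1}$. Hence concavity alone yields both monotonicity properties of the revenue quotient.
\end{itemize}

Several ingredients are known. The conclusion of step 2 is equivalent to the convexity of Erlang's loss formula in the number of servers. This is due to Messerli \cite{Messerli}; see Jagers and van Doorn \cite{JvD} for a continuous version and Tuenter \cite{Tuenter} for the link with truncated exponential series. We prove it here in a few lines. The social quotient is an index of the kind used for birth--death control problems by Ni\~no-Mora \cite{NM} and by Larra\~naga, Ayesta and Verloop \cite{LAV}. Comparing averages through the ratio of their weights is the classical likelihood-ratio argument. Our contribution is the short derivation, which takes from the literature only the stationary description of the loss system.

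Section 2 sets up the model, and Section 3 states the theorems. Section 4 contains the proofs, and Section 5 concludes.

\section{Formulation and Preliminaries}

Customers arrive in a Poisson stream of rate $\Lambda>0$. Their sojourn times are independent and identically distributed with mean $1/\mu$, and $\rho=\Lambda/\mu$ is the load. A customer who sees $k$ others receives $R-c(k)$ by joining, where $R>0$, and $0$ by balking. Throughout the paper we assume that
\begin{equation}\tag{A}\label{A}
c(0)=0<c(1)\quad\text{and}\quad c(k+1)-c(k)\text{ is nondecreasing in }k\ge0 .
\end{equation}
In particular, $c$ is strictly increasing and unbounded. Condition \eqref{A} holds for the cost $C_1k+C_2k^2$ of \cite{SL}, where $C_1,C_2\ge0$ are not both zero. It also holds for any nonconstant polynomial with nonnegative coefficients, once its constant term (assumed smaller than $R$) is absorbed into $R$.

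With the convention $c(-1)=0$, put $h(k)=k\,c(k-1)$ for $k\ge0$, and
\begin{equation}\label{delta}
\delta_n=h(n)-h(n-1)=c(n-1)+(n-1)\,[c(n-1)-c(n-2)],\qquad n\ge1 .
\end{equation}
By \eqref{A}, we have $0=\delta_1<\delta_2<\cdots$ and $\delta_n\to\infty$.

Under threshold $n\ge0$, customers join exactly when they see fewer than $n$ others, so the system is an $M/G/n/n$ queue. Its stationary occupancy $L_n$ has Erlang's distribution \cite{Gross},
\[
\PP(L_n=k)=\frac{w_k}{f_n}\quad(0\le k\le n),\qquad\text{where}\quad w_k=\frac{\rho^k}{k!},\quad f_n=\sum_{k=0}^n w_k ,
\]
and this is also the distribution seen by arrivals \cite{Wolff}. Write
\[
\ell_n=\E(L_n),\qquad d_n=\ell_n-\ell_{n-1}\quad(n\ge1).
\]
Thus $\ell_0=0$, and Lemma \ref{avg} below shows that $d_n>0$. Set $f_{-1}=0$. From $kw_k=\rho w_{k-1}$ and $df_n/d\rho=f_{n-1}$ we obtain
\begin{align}
\ell_n&=\frac{\rho f_{n-1}}{f_n}=\rho\,\frac{d}{d\rho}\log f_n &&(n\ge0),\label{mean}\\
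\E[L_n(L_n-1)]&=\frac{\rho^2f_{n-2}}{f_n}=\ell_n\ell_{n-1} &&(n\ge1).\label{second}
\end{align}

\section{The Observable Model}

\subsection{Individual Equilibrium}

As in \cite{SL}, an indifferent customer joins. A customer who sees $k$ others therefore joins if and only if $c(k)\le R$, and the equilibrium threshold is
\[
n_e=\max\{n\ge1: c(n-1)\le R\}.
\]

\subsection{Social Optimality}

Since $\Lambda w_k=\mu(k+1)w_{k+1}$, the social welfare per unit time under threshold $n$ is
\[
S(n)=\Lambda\sum_{k=0}^{n-1}\frac{w_k}{f_n}\,[R-c(k)]=\mu\,[R\ell_n-\E h(L_n)].
\]
For $n\ge1$ this gives
\begin{equation}\label{dS}
S(n)-S(n-1)=\mu d_n(R-\sigma_n),\qquad\text{where}\quad
\sigma_n=\frac{\E h(L_n)-\E h(L_{n-1})}{d_n}.
\end{equation}
Here $\E h(L_n)=\rho\sum_{k<n}c(k)w_k/f_n$, so $\sigma_n$ is the quotient that defines $n_s$ in \cite[Theorem 2]{SL}. Note that $\sigma_1=0$.

\begin{thm}\label{social}
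Assume \eqref{A}. Then $\sigma_n$ is strictly increasing in $n$. For $n\ge2$, it is strictly increasing in $\rho$ and satisfies $c(n-1)<\sigma_n<\delta_n$. The threshold
\[
n_s=\max\{n\ge1:\sigma_n\le R\}
\]
is finite and nonincreasing in $\rho$, and
\[
S(0)<\dots<S(n_s-1)\le S(n_s)>S(n_s+1)>S(n_s+2)>\cdots,
\]
with equality if and only if $R=\sigma_{n_s}$.
\end{thm}

\subsection{The System's Revenue}

An entrance price $P$ induces the threshold $n\ge1$ exactly when $c(n-1)\le R-P<c(n)$. The highest such price is $R-c(n-1)$. By \eqref{mean}, customers enter at rate $\Lambda f_{n-1}/f_n=\mu\ell_n$, so the revenue per unit time is
\[
S_m(n)=\mu\ell_n\,[R-c(n-1)],
\]
with $S_m(0)=0$. For $n\ge1$ this gives
\begin{equation}\label{dM}
S_m(n)-S_m(n-1)=\mu d_n(R-\tau_n),\qquad\text{where}\quad
\tau_n=\frac{\ell_nc(n-1)-\ell_{n-1}c(n-2)}{d_n}.
\end{equation}
This is the quotient that defines $n_m$ in \cite[Theorem 3]{SL}. Note that $\tau_1=0$.

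\begin{thm}\label{revenue}
Assume \eqref{A}. Then $\tau_n$ is strictly increasing in $n$. For $n\ge2$, it is strictly decreasing in $\rho$ and satisfies $\tau_n>\delta_n$. The threshold
\[
n_m=\max\{n\ge1:\tau_n\le R\}
\]
is finite and nondecreasing in $\rho$, and
\[
S_m(0)<\dots<S_m(n_m-1)\le S_m(n_m)>S_m(n_m+1)>S_m(n_m+2)>\cdots,
\]
with equality if and only if $R=\tau_{n_m}$. In particular, the price $R-c(n_m-1)$ is optimal.
\end{thm}

\begin{rmk}
The two theorems show that $n_s$ is the unique $n\ge1$ with $S(n-1)\le S(n)>S(n+1)$, and likewise for $n_m$ and $S_m$. This is the sense in which the proofs in \cite{SL} establish uniqueness. The statements there assert strict increase all the way to the optimum, but the exception for ties cannot be removed. Take $c(k)=k$ and $\Lambda=\mu=1$. Then $S(1)=S(2)=2/3$ when $R=\sigma_2=4/3$, and $S_m(1)=S_m(2)=4/3$ when $R=\tau_2=8/3$.
\end{rmk}

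Theorems \ref{social} and \ref{revenue} are proved in Section \ref{proofs}. The bounds they contain give the ordering of \cite[Theorem 4]{SL} at once, with an additional middle term.

\begin{thm}\label{order}
Assume \eqref{A}, and let $n_*=\max\{n\ge1:\delta_n\le R\}$, which does not depend on $\rho$. Then, for every $\rho>0$,
\[
n_m\le n_*\le n_s\le n_e .
\]
\end{thm}

\begin{proof}
Theorems \ref{social} and \ref{revenue} give $\tau_n>\delta_n>\sigma_n>c(n-1)$ for $n\ge2$, and all four numbers vanish for $n=1$. The thresholds $n_m,n_*,n_s,n_e$ are the last indices at which these four sequences, in this order, are at most $R$.
\end{proof}

\begin{rmk}
The integer $n_*$ describes heavy traffic. As $\rho\to\infty$ we have $\PP(L_n=n)\to1$, so $\sigma_n$ and $\tau_n$ both tend to $\delta_n$ by their definitions. Since $\delta_{n_*+1}>R$, it follows that $n_s=n_*$ for all large $\rho$. If $\delta_{n_*}<R$, then also $n_m=n_*$ for all large $\rho$. If $\delta_{n_*}=R$, then $n_*\ge2$ and $\tau_{n_*}>R$ at every load, so $n_m=n_*-1$ for all large $\rho$.
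\end{rmk}

\begin{emp}
For $c(k)=C_1k+C_2k^2$ we have $\delta_n=(n-1)[2C_1+C_2(3n-4)]$. Example 1 of \cite{SL} takes $C_1=0$, $C_2=0.01$ and $R=400$. Then $\delta_{116}=395.6$ and $\delta_{117}=402.52$, so $n_m\le116\le n_s$ at every load. This agrees with the values $n_m=n_s=116$ reported there for $\rho=1200$.
\end{emp}

\section{Proofs of the Main Results}\label{proofs}

We use two elementary lemmas. The first is the identity behind both theorems.

\begin{lem}\label{avg}
Let $n\ge1$. Then $d_n>0$, and every real function $g$ on $\{0,\dots,n\}$ satisfies
\begin{equation}\label{key}
\frac{\E g(L_n)-\E g(L_{n-1})}{d_n}
=\frac{\sum_{j=0}^{n-1}f_j\,[g(j+1)-g(j)]}{\sum_{j=0}^{n-1}f_j}.
\end{equation}
\end{lem}

\begin{proof}
For a random variable $X$ with values in $\{0,\dots,n\}$, summation by parts gives
\[
\E g(X)=g(n)-\sum_{j=0}^{n-1}\PP(X\le j)\,[g(j+1)-g(j)].
\]
For $j\le n-1$ we have $\PP(L_n\le j)=f_j/f_n$ and $\PP(L_{n-1}\le j)=f_j/f_{n-1}$. Hence
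\[
\E g(L_n)-\E g(L_{n-1})=\Bigl(\frac1{f_{n-1}}-\frac1{f_n}\Bigr)\sum_{j=0}^{n-1}f_j\,[g(j+1)-g(j)].
\]
The choice $g(k)=k$ gives $d_n=(1/f_{n-1}-1/f_n)\sum_{j<n}f_j>0$. Dividing proves \eqref{key}.
\end{proof}

The second lemma is the weighted form of Chebyshev's sum inequality \cite{HLP}.

\begin{lem}\label{cheb}
Let $r\ge1$, and let $a_j,b_j>0$ for $0\le j\le r$. If $b_j/a_j$ and $x_j$ are both strictly increasing in $j$, then
\[
\frac{\sum_j b_jx_j}{\sum_j b_j}>\frac{\sum_j a_jx_j}{\sum_j a_j}.
\]
\end{lem}

\begin{proof}
After multiplication by $\sum_i a_i\sum_j b_j$, the difference of the two sides is
\[
\sum_{i,j}a_ib_j(x_j-x_i)=\sum_{i<j}(a_ib_j-a_jb_i)(x_j-x_i)>0.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{social}]
Taking $g=h$ in \eqref{key} gives
\[
\sigma_n=\frac{f_0\delta_1+f_1\delta_2+\dots+f_{n-1}\delta_n}{f_0+f_1+\dots+f_{n-1}} .
\]
Passing from $n$ to $n+1$ adds to this average a value larger than all the previous ones. Hence $\sigma_{n+1}>\sigma_n$.

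Let $n\ge2$. The average is smaller than its largest value $\delta_n$. Since $f_j$ is strictly increasing in $j$, Lemma \ref{cheb} with $a_j=1$, $b_j=f_j$ and $x_j=\delta_{j+1}$ gives
\[
\sigma_n>\frac{\delta_1+\dots+\delta_n}{n}=\frac{h(n)}{n}=c(n-1).
\]
Next, let $\rho<\rho'$. By \eqref{mean},
\[
\frac{f_j(\rho')}{f_j(\rho)}=\exp\int_\rho^{\rho'}\ell_j(t)\,\frac{dt}{t},
\]
which is strictly increasing in $j$ because $\ell_j$ is. Lemma \ref{cheb} with $a_j=f_j(\rho)$, $b_j=f_j(\rho')$ and $x_j=\delta_{j+1}$ gives $\sigma_n(\rho')>\sigma_n(\rho)$.

Since $\sigma_1=0<R$ and $\sigma_n\ge c(n-1)\to\infty$, the set $\{n\ge1:\sigma_n\le R\}$ is a nonempty finite interval $\{1,\dots,n_s\}$. It can only shrink as $\rho$ grows. By \eqref{dS}, the difference $S(n)-S(n-1)$ has the sign of $R-\sigma_n$, which gives the stated inequalities and the case of equality.
\end{proof}

For the revenue we need two properties of the mean occupancy. The second is a direct consequence of the first.

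\begin{pro}\label{concave}
For every $n\ge1$,
\begin{description}
\item[(a)] $d_n>d_{n+1}$;
\item[(b)] $\ell_{n+1}/\ell_n$ is strictly increasing in $\rho$.
\end{description}
\end{pro}

\begin{proof}
(a) Apply \eqref{key} to $g(k)=k(k-1)$, with $n+1$ in place of $n$. Here $g(j+1)-g(j)=2j$. By \eqref{second}, the numerator on the left is $\ell_{n+1}\ell_n-\ell_n\ell_{n-1}=\ell_n(d_{n+1}+d_n)$. Therefore
\[
\ell_n\Bigl(1+\frac{d_n}{d_{n+1}}\Bigr)
=2\,\frac{\sum_{j=0}^n jf_j}{\sum_{j=0}^n f_j}
>2\,\frac{\sum_{j=0}^n jw_j}{\sum_{j=0}^n w_j}=2\ell_n .
\]
The inequality is Lemma \ref{cheb}, which applies because
\[
\frac{f_j}{w_j}=1+\frac{j}{\rho}+\frac{j(j-1)}{\rho^2}+\dots+\frac{j!}{\rho^j}
\]
is strictly increasing in $j$. As $\ell_n$ and $d_{n+1}$ are positive, (a) follows.

(b) Using the two expressions for the mean in \eqref{mean}, and then (a), we get
\[
\rho\,\frac{d}{d\rho}\log\frac{\ell_{n+1}}{\ell_n}
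=\rho\,\frac{d}{d\rho}\log\frac{f_n^2}{f_{n-1}f_{n+1}}
=2\ell_n-\ell_{n-1}-\ell_{n+1}=d_n-d_{n+1}>0.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{revenue}]
Following \cite{SL}, substitute $\ell_n=\ell_{n-1}+d_n$ in \eqref{dM} to obtain
\begin{equation}\label{tau}
\tau_n=c(n-1)+\frac{\ell_{n-1}}{d_n}\,[c(n-1)-c(n-2)],\qquad n\ge1 .
\end{equation}
The first term is strictly increasing in $n$. Both factors of the second term are nonnegative and nondecreasing in $n$, by Lemma \ref{avg}, Proposition \ref{concave}(a) and \eqref{A}. Hence $\tau_n$ is strictly increasing in $n$.

Let $n\ge2$, so that the bracket in \eqref{tau} is positive. By Proposition \ref{concave}(b), the factor $\ell_{n-1}/d_n=(\ell_n/\ell_{n-1}-1)^{-1}$ is strictly decreasing in $\rho$, and so is $\tau_n$. By Proposition \ref{concave}(a),
\[
\ell_{n-1}=d_1+\dots+d_{n-1}>(n-1)\,d_n .
\]
Comparing \eqref{tau} with \eqref{delta} now gives $\tau_n>\delta_n$.

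Since $\tau_1=0<R$ and $\tau_n\to\infty$, the set $\{n\ge1:\tau_n\le R\}$ is a nonempty finite interval $\{1,\dots,n_m\}$. It can only grow with $\rho$. By \eqref{dM}, the difference $S_m(n)-S_m(n-1)$ has the sign of $R-\tau_n$, which gives the remaining assertions.
\end{proof}

\section{Conclusions and Extensions}

For every cost satisfying \eqref{A}, the threshold theorems of the observable model follow from the averaging identity \eqref{key} and Chebyshev's inequality. They are summarized by the chain
\[
c(n-1)<\sigma_n<\delta_n<\tau_n\qquad(n\ge2).
\]
Each term increases with $n$, and as the load grows $\sigma_n$ rises to $\delta_n$ while $\tau_n$ falls to it. We close with two comments on scope.

\begin{itemize}
\item[1.] The proof of Theorem \ref{social} uses the convexity of $c$ only to ensure that $\delta_n$ is strictly increasing and that $c(k)\to\infty$. That theorem therefore holds for any cost with $c(0)=0$ and these two properties. The proof of Theorem \ref{revenue} uses convexity itself.
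\item[2.] We have not revisited the unobservable model of \cite{SL}, whose analysis there amounts to solving quadratic equations and is independent of the theorems above.
\end{itemize}

\end{document}
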